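# Error Correcting Delivery with Coded Prefetching Can Meet the Sphere-Packing Bound to First Order at Small Error Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server broadcasts $q$-ary symbols to users with caches, and an adversary who knows the entire library changes a fraction $p$ of them. The standard remedy is to concatenate an optimal error-free delivery scheme with a classical code. For fixed $q$ and $p\to0$, the best known classical codes have twice the sphere-packing redundancy $H_q(p)$. We show that caches can remove this factor of two. For every prime power $q$ and every sufficiently small $p$, there are a nonlinear prefetching scheme and a demand for which all such errors are corrected with redundancy $H_q(p)+O(p\log\log(1/p))$. Redundancy is measured against the best error-free delivery, linear or not, for the same caches and demand. The number of users is $O(p^{-1}\log^6(1/p))$ and does not grow with the file size. No caching system has asymptotic redundancy below $H_q(p)$. Consequently, concatenation is asymptotically suboptimal at each small $p$ unless classical codes themselves come this close to the sphere-packing bound.

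## I. INTRODUCTION

In coded caching [1], users store functions of a library before their requests are known, and the server later answers all requests with one broadcast. Karat, Thomas and Rajan [2] asked how long the broadcast must be when some of its symbols are corrupted. For symmetric batch prefetching, they showed that an optimal linear solution is the error-free scheme of [3] followed by an optimal linear code. Their argument uses the equality of two index coding parameters, which does not hold for every placement.

Concatenation inherits a basic gap in coding theory. Correcting a small fraction $p$ of *random* errors costs a fraction $H_q(p)\sim p\log_q(1/p)$ of the transmitted symbols. For *worst-case* errors, the sphere-packing bound says that at least this much is necessary, but the Gilbert–Varshamov (GV) bound guarantees only $H_q(2p)\sim2H_q(p)$. To our knowledge, the correct constant is unknown for every $q$.

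This paper determines the best constant that a caching system with sufficiently many users can have. It equals one. The contributions are as follows.

- For every prime power $q$ and small $p$, we construct a prefetching scheme with $O(p^{-1}\log^6(1/p))$ users and arbitrarily long files. For one all-distinct demand, an uncoded broadcast of $n$ symbols withstands any $pn$ errors (Section IV).
- For those caches and that demand, every error-free delivery needs $\big(1-H_q(p)-O(p\log\log(1/p))\big)n$ symbols (Section V).
- Hence the least possible redundancy with this many users is $(1+o(1))H_q(p)$. If concatenation were asymptotically optimal for all placements, classical codes would halve the GV redundancy (Section VI).
- Linear prefetching and delivery give no first-order gain over classical linear codes when each user lacks a number of symbols proportional to $n$, with a constant independent of $p$ (Section VI).

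Our placement is nonlinear and is designed for the stated demand. We make no claim about its peak rate or about memory-optimal placements.

Throughout, $q$ is a fixed prime power, and implied constants depend only on $q$. We write $[n]=\{1,\dots,n\}$, $\mathrm{wt}$ for Hamming weight, $x_J$ for the restriction of a word $x$ to $J$, and $c^+=\max\{c,0\}$. The $q$-ary entropy function satisfies $H_q(p)=p\log_q(1/p)+O(p)$.

## II. Preliminaries and Background

### A. Error correcting index codes

Once the caches and the demand are fixed, delivery is an index coding problem. Dau, Skachek and Chee [4] proved that the shortest linear index code correcting $\delta$ errors has length between $N_q[\alpha,2\delta+1]$ and $N_q[\kappa,2\delta+1]$. Here $\alpha$ is the generalized independence number, $\kappa$ is the min-rank, and $N_q[k,d]$ is the least length of a linear code of dimension $k$ and distance $d$. The upper bound is concatenation, and [2] proves $\alpha=\kappa$ for symmetric batch prefetching.

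The paper [4] also gives a five-receiver example in which joint coding uses 9 bits and concatenation uses 10. Linear and general functional side information are treated in [5] and [6]. Our systems are instances of the model in [6]. Separate source and channel coding is also known to be suboptimal for suitably chosen zero-error source–channel pairs [7].

### B. Classical codes

Let $A_q(n,d)$ be the largest size of a code of length $n$ and distance $d$, and put
$$c_q(p)=\limsup_{n\to\infty}\tfrac1n\log_qA_q(n,2\lfloor pn\rfloor+1).$$
For small $p$,
$$H_q(p)\le1-c_q(p)\le H_q(2p).$$
Recent improvements of the classical bounds [8], [9] do not change the two leading constants as $p\to0$. Redundancy $H_q(p)$ is attainable with a secret key or against a restricted adversary, if a small error probability is allowed [10], [11]. In this paper nothing is hidden from the adversary, and decoding never fails.

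### C. Sampling and hashing

Our converse uses the sampling of min-entropy due to Nisan and Zuckerman [12], as refined by Vadhan [13], and the collision argument of the leftover hash lemma [14]. We prove the two facts that we need. The first is a hypercontractive inequality, proved by the usual tensorization [15].

**Lemma II.1.** Let $X,X'$ be independent with the same law $P$ on $\mathbb F_q^n$. For $0<\theta\le1$ and $0<\gamma<1$,
$$\mathbb E\,\theta^{\mathrm{wt}(X-X')}\le\exp\Big(\frac{n\theta^2q^2}{2\gamma}\Big)\big(\max_xP(x)\big)^{1-\gamma}.$$

*Proof.* Put $b=2/(1+\gamma)$ and $A=1+\theta^2q^2/(2\gamma)$. We claim that for nonnegative $f,g$, with norms taken in counting measure,
$$\sum_{x,x'}f(x)g(x')\theta^{\mathrm{wt}(x-x')}\le A^n\|f\|_b\|g\|_b.\tag{1}$$

For $n=1$ the form is positive semidefinite, so by Cauchy–Schwarz we may take $f=g$ and $\|f\|_b=1$. Let $\pi(x)=f(x)^b$ and $\epsilon=1-\max\pi$. The diagonal terms sum to
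$$\sum_x\pi(x)^{1+\gamma}\le(1-\epsilon)^\gamma\le1-\gamma\epsilon.$$
Since $f\le\sqrt\pi$, the other terms sum to at most
$$\theta q\Big(\sum_{x\ne x'}\pi(x)\pi(x')\Big)^{1/2}\le\theta q\sqrt{2\epsilon}.$$
The total is at most $A$ for every $\epsilon$.

For larger $n$, fix the last coordinates of $x$ and $x'$ and apply induction. Then apply the case $n=1$ to the norms of the restrictions. This proves (1). Finally, take $f=g=P$ and use $\|P\|_b^2\le(\max P)^{2(b-1)/b}=(\max P)^{1-\gamma}$. ∎

For $X$ uniform on a nonempty set $S\subseteq\mathbb F_q^n$ and for $x\in S$, define
$$\iota_j(x)=-\log_q\Pr[X_j=x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1}].$$
These numbers are nonnegative and sum to $\log_q|S|$.

**Lemma II.2.**

(a) For every $J\subseteq[n]$ and $y\in\mathbb F_q^J$,
$$\sum_{x\in S:\,x_J=y}q^{\sum_{j\in J}\iota_j(x)}\le|S|.$$

(b) For every $c>0$, $\ \mathbb E\,q^{\frac12\sum_j(\iota_j(X)-c)^+}\le(1+q^{1-c})^n$.

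*Proof.* (a) Generate a word from left to right. Copy the coordinates in $J$ from $y$, and draw each other coordinate from its conditional law under $X$. Stop if the prefix has no extension in $S$. The summand for $x$, divided by $|S|$, is the probability of producing $x$.

(b) Condition on the first $j-1$ coordinates and consider the expectation of the $j$th factor. Values of conditional probability at least $q^{-c}$ contribute at most 1 in total. A value of probability $\pi<q^{-c}$ contributes $\sqrt{\pi q^{-c}}\le q^{-c}$. ∎

## III. SYSTEM MODEL

The library consists of $N$ files $X_1,\dots,X_N\in\mathbb F_q^F$. Under a prefetching scheme $\mathcal M$, each of $K$ users stores a function $Z_i$ of the library, of at most $MF$ symbols. For a demand $\mathbf d$, the server broadcasts a function of the library with values in $\mathbb F_q^n$.

The delivery *corrects $\delta$ errors* if, for every library, each user $i$ recovers $X_{d_i}$ from $Z_i$ and any word within distance $\delta$ of the broadcast. Equivalently, two libraries with the same $Z_i$ and different $X_{d_i}$ must give broadcasts at distance at least $2\delta+1$.

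Let $L^*(\mathbf d,\mathcal M)$ be the least length of a delivery for $\delta=0$, over all encoders and decoders. The *redundancy* of a delivery of length $n$ is $1-L^*(\mathbf d,\mathcal M)/n$. Define
$$\Delta_q(K,p)=\liminf_{n\to\infty}\ \min\Big(1-\frac{L^*(\mathbf d,\mathcal M)}n\Big).$$
The minimum is over all $K$-user systems and demands that have a delivery of length $n$ correcting $\lfloor pn\rfloor$ errors.

This quantity is nonincreasing in $K$, because users can be duplicated. Also $\Delta_q(1,p)=1-c_q(p)$. Indeed, for one user the file values consistent with a cache content give a classical code, and an empty cache attains equality.

**Lemma III.1.** For every $K$ and $0<p<1-1/q$, $\ \Delta_q(K,p)\ge H_q(p)$.

*Proof.* Let $V=q^{H_q(p)n+o(n)}$ be the volume of a ball of radius $\lfloor pn\rfloor$. By a union bound, $\lfloor n(\ln q)q^n/V\rfloor+1$ random balls cover $\mathbb F_q^n$ with positive probability. On an error-free link, the server can send the index of a ball containing its broadcast. Each user decodes the center as if it had been received. Thus $L^*\le n-H_q(p)n+o(n)$. ∎

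To approach this bound, we need a broadcast that tolerates $pn$ errors and cannot be compressed much further than in this proof.

## IV. A Prefetching Scheme for Which Uncoded Delivery Corrects Errors

### A. Parameters

Given $p$, let $a$ be the least positive integer with $q^{2a}\ge9q^2a^{15}/p$. As $p\to0$,
$$2a=\log_q(1/p)+O(\log\log(1/p)).\tag{2}$$
Put
$$Q=q^a,\qquad t=a^5,\qquad\ell=2t+a^4,\qquad r=a\ell=(2a+1)t,$$
$$\theta=\ell/Q,\qquad m=\lfloor(1-1/a)t/p\rfloor,\qquad K=8m\lceil\log_2m\rceil.$$
We take $p$ small enough that $a\ge10$ and $m\ge r$. Since $m\le a^5/p$ and $\ell\le3a^5$, the choice of $a$ gives
$$m\theta^2q^2\le1.\tag{3}$$

These parameters depend only on $p$ and $q$. The file size grows with an integer $T\ge4$, and we put
$$n=mT,\qquad k=(a^4-1)T.$$

### B. The digest of a block

A *block seed* is a list $(\alpha_j,v_j)_{j\in[m]}$ of pairs in $\mathbb F_Q^2$. For $u\in\mathbb F_q^m$, define
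$$s_l(u)=\sum_{j=1}^mv_j\alpha_j^{\,l}u_j\qquad(0\le l<\ell),$$
with $0^0=1$. Let $y(u)=(s_0,\dots,s_{2t-1})$ and $z(u)=(s_{2t},\dots,s_{\ell-1})$. Both maps are $\mathbb F_q$-linear. Counted in $q$-ary symbols, $z(u)$ has length $t$ and the *digest* $(y(u),z(u))$ has length $r$.

**Lemma IV.1.**

(a) For every block seed, $y(u)=0$ and $z(u)\ne0$ imply $\mathrm{wt}(u)\ge2t+1$.

(b) For every $u$ and a uniformly random block seed,
$$\Pr[y(u)=0,\ z(u)=0]\le q^{-r}+\theta^{\mathrm{wt}(u)}.$$

*Proof.* Put $c_\alpha=\sum_{j:\alpha_j=\alpha}v_ju_j$, so that $s_l=\sum_\alpha c_\alpha\alpha^l$.

(a) As $z(u)\ne0$, some $c_\alpha$ is nonzero. Any $2t$ distinct Vandermonde vectors of length $2t$ are independent. Hence $y(u)=0$ forces at least $2t+1$ of the $c_\alpha$ to be nonzero.

(b) Let $\nu$ be the number of distinct $\alpha_j$ on the support of $u$. Given the $\alpha_j$, the corresponding $\nu$ sums $c_\alpha$ are independent and uniform in $\mathbb F_Q$. The required probability is therefore
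$$\mathbb E\,Q^{-\min\{\nu,\ell\}}\le Q^{-\ell}+\mathbb E\big[Q^{-\nu}\mathbf 1\{\nu<\ell\}\big].$$
Reveal the $\alpha_j$ on the support one at a time. While fewer than $\ell$ values have appeared, a repeat has probability at most $(\ell-1)/Q$, and a new value multiplies $Q^{-\nu}$ by $1/Q$. Each step thus multiplies the last expectation by at most $\ell/Q=\theta$. ∎

The map $y$ has $2at\approx t\log_qm$ symbols, which is the sphere-packing cost of $t$ errors in a block. Its kernel may contain words of low weight, but by (a) these cannot alter $z$.

**Example IV.2.** To illustrate (a) with small numbers, take $q=2$, $Q=4$, $t=1$, $\ell=3$ and $m=4$. Let $\omega^2=\omega+1$, and use the seed $(0,\omega^2),(1,\omega),(\omega,1),(\omega,1)$. The word $0011$ has weight 2 and satisfies $y=0$, and it also has $z=0$. The word $1110$ has $y=0$ and $z=1$, and its weight is $3=2t+1$.

### C. One partition for each user

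Consider ordered partitions of $[n]$ into $T$ blocks of size $m$. For $B\subseteq[T]$, let $J(B)$ be the union of the blocks indexed by $B$.

Call $\lambda\in[0,2a]^n$ a *profile* if its entries are multiples of $1/m$ and $\sum_j\lambda_j\ge(r+t)T$. A partition *balances* $\lambda$ if
$$\sum_{j\in J(B)}\lambda_j\ge r|B|-8a^2T\qquad\text{for all }B\subseteq[T].\tag{4}$$

**Lemma IV.3.** There are partitions $\Pi_1,\dots,\Pi_K$ such that every profile is balanced by more than $K/2$ of them.

*Proof.* Fix a profile and put $\tau=1/(4a^2)$. Since $\lambda_j\le2a$, we have $e^{-\tau\lambda_j}\le1-\tau(1-\tau a)\lambda_j$. Also $(1-\tau a)(r+t)\ge r$. Hence
$$\frac1n\sum_je^{-\tau\lambda_j}\le1-\frac{\tau r}m.$$

For a uniformly random partition, $J(B)$ is a uniformly random set of size $m|B|$. Maclaurin's inequality gives
$$\mathbb E\prod_{j\in J(B)}e^{-\tau\lambda_j}\le\Big(1-\frac{\tau r}m\Big)^{m|B|}\le e^{-\tau r|B|}.$$
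By Markov's inequality, (4) fails for a given $B$ with probability at most $e^{-2T}$. It fails for some $B$ with probability at most $2^Te^{-2T}\le2^{-T}$.

Now choose $K$ partitions independently. At least half of them fail to balance $\lambda$ with probability at most
$$2^K2^{-TK/2}\le2^{-TK/4}\le m^{-2n}.$$
There are at most $(2am+1)^n<m^{2n}$ profiles, so a suitable choice exists. ∎

### D. Placement and delivery

Fix partitions as in Lemma IV.3. Also fix a code $E:\mathbb F_q^k\to(\mathbb F_q^t)^T$ in which the images of distinct messages differ in at least $(1-1/a)T$ of the $T$ positions. A greedy choice gives such a code: each chosen word excludes at most $2^Tq^{(1-1/a)tT}$ words, and $q^{tT/a}/2^T\ge q^k$.

A *seed* $\sigma$ is a list of $T$ block seeds, and so consists of $2an$ symbols. For $x\in\mathbb F_q^n$, split $x$ according to $\Pi_i$ and take the digest of each block with its own block seed. Write $\mathbf y_i^\sigma(x)$ and $\mathbf z_i^\sigma(x)$ for the two resulting lists.

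There are $N=K+1$ files of $F=k+2an$ symbols.

- For $i\le K$, write $X_i=(w_i,\sigma_i)$, where $w_i\in\mathbb F_q^k$ and $\sigma_i$ is read as a seed.
- Let $x$ be the first $n$ symbols of $X_{K+1}$.

Under the prefetching scheme $\mathcal M_p$, user $i$ stores
$$Z_i=\big(\sigma_i,\ \ \mathbf y_i^{\sigma_i}(x),\ \ \mathbf z_i^{\sigma_i}(x)+E(w_i)\big).$$
This takes $2an+rT\le2F$ symbols. The demand is $\mathbf d=(1,\dots,K)$. The use of an inner and an outer code follows Forney [16], and hiding a message in a coset follows Wyner [17].

**Lemma IV.4.** Broadcasting $x$ corrects $\lfloor pn\rfloor$ errors.

*Proof.* Take two libraries with the same $Z_i$ and different $X_i$. Their seeds $\sigma_i$ agree, so $w_i\ne w_i'$. The difference $x-x'$ has $y=0$ on every block of $\Pi_i$. Its list of $z$-values is $E(w_i')-E(w_i)$, which is nonzero on at least $(1-1/a)T$ blocks. By Lemma IV.1(a),
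$$\mathrm{wt}(x-x')\ge(2t+1)(1-1/a)T>2pmT=2pn.\qquad∎$$

## V. A Lower Bound for Error-Free Delivery

We first show that user $i$ is unlikely to guess $w_i$ if the uncertainty about $x$ is spread over the blocks of $\Pi_i$.

**Lemma V.1.** Let $X$ be a random word in $\mathbb F_q^n$. Suppose that, for the partition $\Pi_i$,
$$\max_u\Pr[X_{J(B)}=u]\le8\,q^{8a^2T-r|B|}\qquad\text{for all }B\subseteq[T].\tag{5}$$
Let $\sigma$ and $w$ be uniform, with $X,\sigma,w$ independent. Then every function $g$ satisfies
$$\Pr\big[g\big(\sigma,\mathbf y_i^\sigma(X),\mathbf z_i^\sigma(X)+E(w)\big)=w\big]\le q^{-T}.$$

*Proof.* Let $P_\sigma$ be the law of $(\mathbf y_i^\sigma(X),\mathbf z_i^\sigma(X))$ on $\mathbb F_q^{rT}$ for a fixed $\sigma$. Let $X'$ be an independent copy of $X$, and put $U=X-X'$. The block seeds are independent, so Lemma IV.1(b) gives
$$\begin{aligned}
\mathbb E_\sigma\|P_\sigma\|_2^2&\le\mathbb E\prod_{b=1}^T\Big(q^{-r}+\theta^{\mathrm{wt}(U_{J(\{b\})})}\Big)\\
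&=\sum_{B\subseteq[T]}q^{-r(T-|B|)}\,\mathbb E\,\theta^{\mathrm{wt}(U_{J(B)})}.
\end{aligned}$$

Apply Lemma II.1 with $\gamma=a^{-3}$. By (3), its exponential factor is at most $e^{a^3T/2}\le q^{a^3T}$. By (5), each summand is then at most
$$8\,q^{(a^3+8a^2+\gamma r)T}q^{-rT}.$$
There are $2^T$ summands, and $\gamma r=2a^3+a^2$. As $a\ge10$,
$$\mathbb E_\sigma\|P_\sigma\|_2^2\le q^{(3a^3+9a^2+4)T-rT}\le q^{4a^3T-rT}.$$

Let $\phi_\sigma(\mathbf y,\mathbf z)=\Pr_w[g(\sigma,\mathbf y,\mathbf z+E(w))=w]$. Translating $\mathbf z$ separately for each $w$ shows that the values of $\phi_\sigma$ sum to at most $q^{rT-k}$. They lie in $[0,1]$, so $\|\phi_\sigma\|_2^2\le q^{rT-k}$. By Cauchy–Schwarz, the probability of a correct guess is
$$\mathbb E_\sigma\langle P_\sigma,\phi_\sigma\rangle\le q^{(4a^3T-k)/2}\le q^{-T},$$
because $k=(a^4-1)T$. ∎

**Theorem V.2.** Put $R=(r+t+5)T$. Consider any encoder and decoders that use $L$ error-free symbols for $\mathcal M_p$ and $\mathbf d=(1,\dots,K)$. For a uniformly random library, the probability that all users decode correctly is at most $2q^{L+R-n}$. In particular,
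$$L^*(\mathbf d,\mathcal M_p)\ge n-R-1.$$

*Proof.* Fix a word $\mu\in\mathbb F_q^L$ and give it to every decoder, regardless of what the encoder would have sent. Let $f_i(x)$ be the probability, over $(w_i,\sigma_i)$, that decoder $i$ then outputs the correct $w_i$.

Given $x$, these events are independent, since $Z_i$ depends only on $x$ and $X_i$. So all decoders succeed with probability at most $\mathbb E_x\prod_if_i(x)$. Define
$$S=\Big\{x\in\mathbb F_q^n:\ \prod_{i=1}^Kf_i(x)>q^{-n}\Big\}.$$
We claim that $|S|<q^R$. Suppose otherwise, and define $\iota_j$ from $S$ as in Section II.

*Step 1: half of $S$ has a profile.* By (3), $q^{1-2a}\le1/m$. Lemma II.2(b) with $c=2a$ and Markov's inequality show that
$$\sum_j(\iota_j(x)-2a)^+>4T$$
holds for at most a fraction $(e/q^2)^T\le1/2$ of $S$. Let $S'$ be the rest of $S$. For $x\in S'$, obtain $\lambda_j(x)$ by rounding $\min\{\iota_j(x),2a\}$ down to a multiple of $1/m$. Then
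$$\sum_j\lambda_j(x)\ge R-4T-n/m=(r+t)T,$$
so $\lambda(x)$ is a profile.

*Step 2: choice of a user.* Fix $x\in S'$. More than $K/2$ partitions balance $\lambda(x)$. Fewer than $m\le K/4$ users have $f_i(x)\le q^{-T}$, because $\prod_if_i(x)>q^{-mT}$. Thus at least $K/4$ users $i$ satisfy both conditions:
$$\Pi_i\text{ balances }\lambda(x),\qquad f_i(x)>q^{-T}.\tag{6}$$
By averaging, some $i$ satisfies (6) on a set $S_i\subseteq S'$ with $|S_i|\ge|S|/8$.

*Step 3: this user cannot decode.* For $x\in S_i$ and every $B$, (4) gives
$$\sum_{j\in J(B)}\iota_j(x)\ge r|B|-8a^2T.$$
By Lemma II.2(a), at most $|S|\,q^{8a^2T-r|B|}$ words of $S_i$ share any one restriction to $J(B)$. Hence the uniform distribution on $S_i$ satisfies (5). By Lemma V.1, the average of $f_i$ over $S_i$ is at most $q^{-T}$. This contradicts (6) and proves the claim.

It follows that $\mathbb E_x\prod_if_i(x)\le q^{R-n}+q^{-n}\le2q^{R-n}$. If the actual scheme succeeds on a library, then all decoders succeed on that library for at least one $\mu$. A union bound over the $q^L$ words $\mu$ completes the proof. ∎

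## VI. The Minimum Redundancy of Error Correcting Delivery

**Theorem VI.1.** For every prime power $q$ there are constants $p_0,C>0$ such that, for $0<p<p_0$ and $K\ge Cp^{-1}\log^6(1/p)$,
$$H_q(p)\ \le\ \Delta_q(K,p)\ \le\ H_q(p)+Cp\log\log(1/p).$$

*Proof.* The lower bound is Lemma III.1.

For the upper bound, the system of Section IV has $8m\lceil\log_2m\rceil=O(p^{-1}\log^6(1/p))$ users for every $T$. By Lemma IV.4, it has a delivery of length $n=mT$ correcting $\lfloor pn\rfloor$ errors. By Theorem V.2, the redundancy of this delivery is at most
$$\frac{R+1}n\le\frac{(2a+3)t}m=(2a+3)\,p\,\big(1+O(1/a)\big).$$
By (2), this is $p\log_q(1/p)+O(p\log\log(1/p))$. Let $T\to\infty$, and use monotonicity in $K$. ∎

**Corollary VI.2.** For each $0<p<p_0$, at least one of the following holds.

1. Classical codes satisfy $1-c_q(p)\le H_q(p)+Cp\log\log(1/p)$. As $p\to0$, this is $\frac12+o(1)$ times the GV redundancy.
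2. There is $\eta>0$ such that, for $\mathcal M_p$, $\mathbf d=(1,\dots,K)$ and all large $T$, every concatenated scheme tolerating a fraction $p$ of errors has length at least $(1+\eta)n$, although length $n$ is achievable. Both components of the concatenation may be nonlinear.

*Proof.* A concatenated scheme of length $n'$ uses a classical code with more than $q^{L^*-1}$ words, so $L^*\le(c_q(p)+o(1))n'$. The proof of Theorem VI.1 gives
$$L^*\ge\big(1-H_q(p)-Cp\log\log(1/p)\big)n.$$
If the first statement fails, the coefficient of $n$ is strictly larger than $c_q(p)$. ∎

In our construction, each user lacks only $O(pn/a)$ symbols of its file. The last result shows that a linear scheme in which every user lacks a constant fraction of $n$ symbols has no first-order advantage over classical codes. Let $\rho_q(f,d)$ be the least number of parity checks of a linear code of length $f$ whose nonzero words all have weight at least $d$.

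**Theorem VI.3.** Suppose that the prefetching is linear and that, given its cache, each user's requested file ranges over an affine space of dimension at least $f\ge1$. Let $\kappa$ be the least length of a linear error-free delivery. Then every linear delivery correcting $\delta$ errors has length
$$n\ge\kappa+\rho_q(f,2\delta+1)-\lceil\log_qK\rceil.$$

*Proof.* Write $\rho=\rho_q(f,2\delta+1)$. Since $n\ge\kappa$, we may assume $\rho>\lceil\log_qK\rceil$.

Let $C_i$ be the space of broadcasts of libraries with $Z_i=0$. Let $I_i\subseteq C_i$ be the space of broadcasts of libraries that also have $X_{d_i}=0$. Decodability implies that $\dim C_i/I_i\ge f$ and that every word of $C_i\setminus I_i$ has weight at least $2\delta+1$.

As $I_i$ has codimension at least $f$, some coordinate subspace $W$ of dimension $f$ meets it only in zero. Then $C_i\cap W$ is a code of length $f$ and distance at least $2\delta+1$. Hence $C_i$ has codimension at least $\rho$.

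Build a subspace $U$ by repeatedly adjoining a vector outside $\bigcup_i(C_i+U)$. This is possible while $Kq^{\dim U-\rho}<1$, so we can reach $\dim U=\rho-\lceil\log_qK\rceil$ with $U\cap C_i=\{0\}$ for all $i$.

User $i$ knows the broadcast modulo $C_i$ from its cache. On an error-free link it therefore suffices to send the broadcast modulo $U$, and $\kappa\le n-\dim U$. ∎

For example, fix $c>0$ and take $f=\lfloor cn\rfloor$. Suppose that such linear schemes, with $K$ independent of $n$, correct $pn$ errors with $n-\kappa\le A\,pn\log_q(1/p)$ as $p\to0$. Then classical linear codes correct a fraction $p'=p/c$ of errors with redundancy at most $(A+o(1))\,p'\log_q(1/p')$.

## VII. Conclusion

For every finite field, the least redundancy of worst-case error correction in a caching system is $(1+o(1))H_q(p)$ as $p\to0$, once $p^{-1}\,\mathrm{polylog}(1/p)$ users and nonlinear prefetching are allowed and the demand may be chosen. This equals the cost of random errors to first order and is half the GV cost. We do not know whether the same value is attainable with a number of users independent of $p$, with linear prefetching and a number of users independent of the file size, or for the peak rate.
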